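# Competing AI Models and Physician Liability

Claude

*Autonomous unpublished manuscript*

## Abstract

A physician can be held liable for relying on a clinical artificial intelligence (AI) tool that is less accurate for a disadvantaged patient group. Luan, Singh, and Dai (2026) show that such liability can push a monopolist to improve its tool for that group. We ask what it does when the physician can choose among tools. Two or more identical firms set accuracies simultaneously, earn a fixed fee per use, and find perfect accuracy unprofitable. For general priors, separable development costs, and liability schedules that rise with the accuracy gap, every symmetric equilibrium is of one of two kinds. Either liability changes nothing for patients, or it strictly lowers expected accuracy and AI use for *both* groups and raises the firms' profits. An exact condition, which does not involve the size of the penalty, determines which kind occurs. For uniform priors, quadratic costs, and a large penalty, we construct the harmful duopoly equilibrium explicitly. With those priors and costs, an equal-accuracy mandate raises the disadvantaged group's expected accuracy, which none of these liability schedules does.

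## 1. Introduction

Liability for the use of clinical AI is meant to work at a distance. It falls on the physician, but the accuracy gap that triggers it is chosen by a developer. Whether the developer responds by closing the gap depends on what it would otherwise lose.

Luan, Singh, and Dai (2026), hereafter LSD, model this link for the 2024 U.S. rule on discrimination through patient care decision support tools. A single firm chooses its tool's accuracy for an advantaged and a disadvantaged group. If the tool is less accurate for the disadvantaged group, a physician who follows a wrong recommendation for one of its members is liable. As long as the firm continues to serve that group, liability raises the group's accuracy. Under LSD's conditions, a high enough penalty produces the same design as a mandate of equal accuracy.

The trigger in this model compares two accuracies *of the same tool*. It does not compare the care that the two groups receive. With one tool, these comparisons coincide. With several, the physician can use a different tool for each group and avoid liability while the disparity persists. A firm that builds an excellent tool for one group, in turn, handicaps itself in competing for the other. Can liability still improve accuracy for disadvantaged patients?

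We answer this question for the symmetric equilibria of a market with identical firms. The firms move simultaneously, receive LSD's fixed fee per use, and find perfect accuracy unprofitable. The physician consults at most one tool per case. There are three main findings.

First, liability never raises accuracy or use for either group, in the sense of first-order stochastic dominance. Either both groups fare exactly as they do without liability, or both receive strictly less accuracy and less AI in expectation. In the second case, firms that would have earned nothing earn a positive profit. This holds for general priors and separable costs, and it covers flat penalties, proportional penalties, and tolerance bands.

Second, an exact condition separates the two cases. It depends on how large a gap the law tolerates, but not on the penalty. With LSD's priors, costs, and liability rule, it reduces to one inequality, under which harm is confined to markets with few firms. We solve the harmful duopoly under a large penalty. No liability is ever incurred in it, so the rule appears to be working.

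Third, competition breaks the equivalence between liability and a mandate. With LSD's priors and costs, a mandate strictly raises the disadvantaged group's expected accuracy and leaves the firms no profit.

## 2. Literature

The closest work is LSD, from which we take the clinical decision problem, the fee per use, and the liability trigger. They find that a *mandate* can harm both groups, in part by inducing overuse. Our result concerns *liability*, and accuracy itself falls for both groups, even if the physician has no incentive to overuse AI.

A second stream studies fairness among competing predictors. Elzayn and Fish (2020) show that competition need not remove error inequality when firms buy data for each group, and they examine error constraints placed directly on a firm. Gradwohl, Shapira, and Tennenholtz (2025) show that individually fair classifiers can form an unfair market. Neither paper studies liability borne by a user who selects among tools. That a constraint linking two markets can soften competition is known for uniform pricing rules (Anton, Vander Weide, and Vettas 2002; Valletti, Hoernig, and Barros 2002).

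Our methods come from the theory of all-pay contests (Baye, Kovenock, and de Vries 1996; Siegel 2009). The dissipation of profit and the form of our no-liability benchmark are standard there, as is the treatment of bid caps (Che and Gale 1998). Asking whether given marginals admit a feasible joint distribution is familiar from Colonel Blotto games (Roberson 2006). In those games, and in Liu, Qin, and Wang (2025), contests are linked by a budget. Here they are linked by a handicap that depends on the difference between a firm's own bids. To our knowledge, the resulting dichotomy, its exact boundary, and the duopoly equilibrium are new. We use Reny (1999) for existence and a monotonicity argument in the style of Lasry and Lions (2007) for uniqueness.

## 3. Model

**Patients and the physician.** Patients are advantaged (type $x$, mass $\beta_x=1$) or disadvantaged (type $y$, mass $\beta_y=\beta\in(0,1]$). One of two treatments is appropriate and yields benefit $b>0$, and the other yields zero. The physician assigns prior probability $\alpha$ to the first treatment. Among type-$t$ patients, her confidence $z=|\alpha-\frac12|$ has a continuous distribution function $G_t$ that is strictly increasing on $[0,\frac12]$.

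Consulting a tool costs the patient $c$, brings the physician $r\ge0$, and earns the tool's developer $f>0$. The physician maximizes the patient's net benefit plus $\theta>0$ times her own revenue net of liability. As in LSD, $c>\theta r$. We write
$$h=(c-\theta r)/b$$
and assume $h<\frac12$, since otherwise no tool is ever used.

**Firms.** There are $N\ge2$ identical firms, so each has $n=N-1$ rivals. A *design* is a pair $(q_x,q_y)\in[0,\frac12]^2$. Whichever treatment is appropriate for a type-$t$ patient, the tool recommends it with probability $\rho_t=\frac12+q_t$. We refer to $q_t$ as accuracy, and $q_t=0$ means that the tool does not serve type $t$. The design costs $C_x(q_x)+C_y(q_y)$, where each $C_t$ is continuous and strictly increasing with $C_t(0)=0$.

**Liability.** A physician who follows a tool's wrong recommendation for a type-$y$ patient pays $L(q_x-q_y)$. A *liability schedule* is a nondecreasing, left-continuous function $L:[-\frac12,\frac12]\to[0,\infty)$ with $L(0)=0$. Its *tolerance* is $\delta=\max\{g:L(g)=0\}$. *LSD's rule* is $L(g)=\ell\,\mathbf 1_{g>0}$ with $\ell>0$, and it has tolerance zero.

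**Timing.** The firms choose designs simultaneously. The physician observes all designs and consults at most one tool per case, breaking ties among tools uniformly. Throughout, *equilibrium* means a symmetric Nash equilibrium of the design stage, possibly in mixed strategies.

Define $R_t(q)=f\beta_tG_t(q-h)$. By Lemma 1 below, this is the type-$t$ revenue of a tool that faces no rival and carries no liability. It is zero on $[0,h]$ and strictly increasing on $[h,\frac12]$. Until Section 6, we maintain the following assumption.

**Assumption 1.** *Perfect accuracy is unprofitable: $R_t(\frac12)<C_t(\frac12)$ for $t=x,y$.*

The *baseline* is LSD's specification, in which $\alpha$ is uniform and $C_t(q)=\kappa_tq^2$ with $\kappa_x<\kappa_y$, together with
$$2h\kappa_y/\beta<f<\kappa_x/4 .$$
In the baseline, $R_t(q)=2f\beta_t(q-h)^+$. The lower bound on $f$ makes type $y$ worth serving, and the upper bound implies Assumption 1.

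## 4. Analysis

We begin with the physician's choice among given tools and then turn to the firms. All proofs appear in the Appendix.

### 4.1 Downstream Choice Among Tools

Define a tool's *effective accuracies* by
$$w_x=q_x,\qquad w_y=\Big[q_y-\tfrac{\theta}{b}\big(\tfrac12-q_y\big)L(q_x-q_y)\Big]^+ .$$
The next lemma adapts LSD's Lemmas 1 and 2.

**Lemma 1.** *For a type-$t$ patient, the physician selects a tool with the largest $w_t$. She consults it if $z<w_t-h$ and consults no tool if $z>w_t-h$. When she consults it, she follows its recommendation.*

Each patient group is thus a contest. Every firm pays its development cost, and the firm with the largest $w_t$ collects $R_t(w_t)$. We track two outcomes for each type. *Delivered accuracy* is the $q_t$ of the tool used, or zero if none is used. *AI use* is the share of type-$t$ cases in which a tool is consulted.

### 4.2 Upstream Competition

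Let $\varphi_t=C_t/R_t$ on $(h,\frac12]$ and $\varphi_t=\infty$ on $(0,h]$. This is the probability of winning that a tool needs in order to recover its cost. For $q\ge0$, define
$$F_t^0(q)=\min\Big\{1,\ \inf_{q<s\le1/2}\varphi_t(s)\Big\}^{1/n},\tag{1}$$
where an empty infimum is $\infty$.

**Lemma 2.** *(a) An equilibrium exists under every liability schedule.*

*(b) Without liability ($L\equiv0$), every equilibrium gives the firms zero expected profit, and each firm's $q_t$ has distribution function $F_t^0$.*

We call the outcome in part (b) the *benchmark*. Our main result compares every liability schedule with it.

**Proposition 1.** *Under Assumption 1, fix any liability schedule and any symmetric equilibrium, and let $\pi^*$ be a firm's expected profit.*

*(a) For each patient type, delivered accuracy and AI use are weakly lower than in the benchmark, in the sense of first-order stochastic dominance.*

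*(b) Exactly one of the following holds.*

- *The equilibrium is **neutral**: $\pi^*=0$, no liability is incurred, and for each type, delivered accuracy and AI use have their benchmark distributions.*
- *The equilibrium is **harmful**: $\pi^*>0$, and for both types, expected delivered accuracy and expected AI use are strictly below the benchmark.*

Liability moves a monopolist by threatening its profit on disadvantaged patients. Competing firms have already spent that profit on accuracy. Nor will they fund further accuracy from the advantaged group, because a firm can drop type $y$ without losing any type-$x$ business.

What liability can do is make it costly to compete for both groups at once. A firm that pursues one group then gives up an opportunity in the other. This opportunity cost restrains investment in both contests, and the firms keep the savings.

## 5. Managerial and Policy Insights

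We now ask when the harmful case arises, what the market then looks like, and whether a mandate does better.

### 5.1 When Liability Harms Both Groups

**Proposition 2.** *(a) Under Assumption 1, consider a schedule with tolerance $\delta$. If*
$$F_y^0(q)-F_y^0(0)\le F_x^0(q+\delta)\quad\text{for all }q\in[0,\tfrac12],\tag{2}$$
*then every symmetric equilibrium is neutral. Otherwise, every symmetric equilibrium is harmful.*

*(b) In the baseline, let $\sigma=\beta\kappa_x/\kappa_y$ and $m=2h\kappa_y/(\beta f)$, both of which lie in $(0,1)$. Under LSD's rule with any $\ell>0$, the symmetric equilibria are harmful if and only if*
$$\sigma^{1/(N-1)}+m^{1/(N-1)}<1.\tag{3}$$

Condition (2) is a matching condition. Its left side is the benchmark probability that a tool serves type $y$ with accuracy at most $q$. To avoid liability, such a tool must have type-$x$ accuracy at most $q+\delta$, and the right side is the benchmark probability of that. When (2) holds, the firms avoid liability by changing only how the two accuracies are paired within a tool.

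In (3), a small $\sigma$ means that the disadvantaged group is small or costly to serve relative to the advantaged group. A small $m$ means that it would nonetheless attract a tool with high probability. The left side of (3) increases to 2 as $N$ grows, so liability is neutral once there are enough firms.

Less AI use need not mean worse health, because reimbursement can cause overuse. The next result gives conditions under which it does. As in LSD, patient welfare is treatment benefit net of the cost of use.

**Corollary 1.** *In a harmful equilibrium, the physician's expected payoff is strictly below the benchmark. The expected welfare of each patient type is also strictly below the benchmark if $r=0$, or if $c\ge3\theta r$ in the baseline.*

### 5.2 How a Duopoly Divides the Market

In the baseline, let $\bar q$ be the larger root of $\kappa_yq^2=2\beta f(q-h)$. It is the highest type-$y$ accuracy that can pay for itself.

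**Proposition 3.** *Let $N=2$.*

*(a) Under Assumption 1 and any liability schedule, all symmetric equilibria have the same profit, the same distribution of $w_x$, and the same distribution of $w_y$.*

*(b) In the baseline, suppose $\sigma+m<1$ and LSD's rule applies with $\theta\ell/b\ge(\bar q-h)/(\frac12-\bar q)$. A unique $p\in(m,1-\sigma)$ solves*
$$\max_{q\ge0}\{pR_y(q)-\kappa_yq^2\}=\max_{q\ge\bar q}\{(1-p)R_x(q)-\kappa_xq^2\},\tag{4}$$
*and $\pi^*$ is the common value of the two sides. In one equilibrium, each firm serves only type $x$ with probability $p$. Otherwise, it mixes between equal-accuracy tools and tools that favor type $y$. In every symmetric equilibrium, the probability that no tool serves type $y$ is $p^2$, compared with $m^2$ in the benchmark.*

The proof gives the distributions explicitly. In this equilibrium, no disadvantaged patient is ever treated with a tool that is less accurate for her group. An audit of the tools used on these patients would find full compliance and would miss the loss of access.

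For an example, take $\beta=1$, $\kappa_x=1$, $\kappa_y=2$, $f=0.2$, and $h=0.005$. Then $\sigma=0.5$, $m=0.1$, and $p\approx0.457$. The same large penalty has three different effects.

| Market | Effect of liability |
|---|---|
| One firm (LSD, Proposition 1) | The firm adopts equal accuracy, and $\rho_y$ rises from $0.600$ to $0.633$. |
| Two firms | Both groups lose expected accuracy. The probability that no tool serves type $y$ rises from 1% to about 21%. |
| Three or more firms | Liability is neutral, because $\sqrt{0.5}+\sqrt{0.1}>1$. |

### 5.3 Liability Versus an Equal-Accuracy Mandate

Under a mandate, only designs with $q_x=q_y$ may be sold.

**Proposition 4.** *Suppose Assumption 1 holds and $\varphi_x\le\varphi_y$. Every symmetric equilibrium under the mandate has zero profit. Its type-$y$ delivered accuracy and AI use stochastically dominate those of the benchmark, and hence those of every symmetric equilibrium under every liability schedule. In the baseline, their expectations are strictly higher.*

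The mandate removes the option of dropping type $y$. Competition for advantaged patients then pays for accuracy in both groups. In the duopoly example, the probability that no tool serves type $y$ falls to about 0.6%. The mandate has a cost, since type-$x$ accuracy is stochastically lower than in the benchmark.

## 6. Extension: Perfect Accuracy Within Reach

LSD assume $f<\kappa_x/2$. In part of that range, competing firms may choose perfect accuracy, which Assumption 1 rules out. The dichotomy does not depend on this restriction.

**Proposition 5.** *Replace Assumption 1 by $R_t(\frac12)<NC_t(\frac12)$ for $t=x,y$. A symmetric equilibrium still exists. All symmetric equilibria without liability have zero profit and the same distribution of $q_t$ for each type. With this benchmark, Proposition 1 continues to hold.*

With LSD's priors and costs, $f<\kappa_x/2$ implies the weaker assumption for every $N\ge2$. Proposition 5 therefore covers all the parameter values of their Proposition 1.

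## 7. Concluding Remarks

In LSD's monopoly, liability tied to a tool's accuracy gap converts some of the developer's profit into accuracy for disadvantaged patients. In the competitive market studied here, it either does nothing or converts both groups' accuracy into profit. A regulator choosing between liability and a design mandate therefore needs to know the structure of the market.

These conclusions rest on identical firms, a fixed fee, separable costs, and a physician who can switch tools freely. Price competition, cost advantages, or switching costs could leave profits for liability to work on. We have also not characterized asymmetric equilibria, in which firms may settle into fixed specialties. Whether liability based on the physician's whole portfolio of tools would perform better remains open.

## Appendix

**Proof of Lemma 1.** Without AI, the physician obtains $b(\frac12+z)$. After consulting a tool, she can follow it, oppose it, or choose a fixed treatment. The last two options are correct with probability at most $\frac12+z$ and carry a net cost of at least $c-\theta r>0$, so they are worse than not consulting. Following yields
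$$b(\tfrac12+q_t)-c+\theta r-\mathbf 1_{t=y}\,\theta(\tfrac12-q_y)L(q_x-q_y).$$
The gain over not consulting is $b(w_t-h-z)$ if $w_t>0$, and it is negative if $w_t=0$. *Q.E.D.*

**Proof of Lemma 2(a).** We use the following consequence of Reny (1999, Corollary 5.3). Consider a symmetric game with a compact metric strategy space and bounded Borel payoffs. Let $\pi(\mu)$ be a player's payoff when everyone uses the mixed strategy $\mu$. A symmetric mixed equilibrium exists if, in the topology of weak convergence:

1. $\pi$ is upper semicontinuous; and
2. for every $\mu$ and $\varepsilon>0$, some strategy earns at least $\pi(\mu)-\varepsilon$ whenever all rivals use a common $\mu'$ in some neighborhood of $\mu$.

Because $L$ is lower semicontinuous, each $w_t$ is upper semicontinuous in the design. Industry profit equals $\sum_tR_t(\max_iw_t^i)$ less total costs, so it is bounded and upper semicontinuous. Its expectation is $N\pi(\mu)$, which gives condition 1.

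For condition 2, take a design that earns at least $\pi(\mu)$ against $\mu$. Raise every coordinate that is below $\frac12$ by the same small amount, at a cost below $\varepsilon/2$. If $q_y<\frac12$, this does not increase $q_x-q_y$. Hence each $w_t\in(h,\frac12)$ rises to some $w_t'>w_t$, and each $w_t=\frac12$ is unchanged.

In the first case, the new design wins type $t$ against $\mu'$ with probability at least $\mu'(\tilde w_t<w_t')^n$, where $\tilde w_t$ is a rival's effective accuracy. In the second, it wins with probability $A(\mu'(\tilde w_t<\frac12))$, where
$$A(u)=(1+u+\dots+u^n)/N.\tag{A1}$$
Both events are open, so both expressions are lower semicontinuous in $\mu'$. At $\mu'=\mu$, they are at least the original winning probabilities. A type with $w_t\le h$ brought no revenue to begin with. Condition 2 follows. This proof does not use Assumption 1. *Q.E.D.*

**Proof of Lemma 2(b) and Proposition 1.** Fix an equilibrium. Almost every design it uses is optimal, and $\pi^*\ge0$ because $(0,0)$ earns zero. Let $F_t$ be the distribution function of a firm's $w_t$, and let $P_t(w)$ be the probability that effective accuracy $w$ wins type $t$. Define
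$$\Pi_t=P_t(w_t)R_t(w_t)-C_t(q_t),\qquad V_t(q)=P_t(q)R_t(q)-C_t(q).$$
A design earns $\Pi_x+\Pi_y$. A tool that serves only type $t$, with accuracy $q$, earns $V_t(q)$. Therefore
$$\Pi_t\le V_t(w_t)\le\pi^*.\tag{A2}$$

*Step 1: No cross-subsidy.* Setting $q_y=0$ leaves $\Pi_x$ unchanged, and setting $q_x=0$ does not lower $w_y$ or $\Pi_y$. Every optimal design therefore has $\Pi_x\ge0$ and $\Pi_y\ge0$. With Assumption 1, it follows that either $q_t=0$ or $h<w_t\le q_t<\frac12$.

*Step 2: No ties.* Suppose $F_t$ has an atom at $w>h$. Take an optimal design with $w_t=w$ and add $\varepsilon$ to both accuracies. The gap is unchanged, so neither effective accuracy falls and $w_t$ strictly rises. Revenue rises by at least $[F_t(w)^n-P_t(w)]R_t(w)>0$, whereas the added cost vanishes with $\varepsilon$. This contradicts optimality. Thus $F_t$ is continuous on $[h,\frac12]$, and $P_t=F_t^n$ on $(h,\frac12]$.

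*Step 3: Comparison by rank.* Give each tool the rank $U_t=F_t(w_t)$ if $q_t>0$, and an independent uniform rank in $[0,F_t(h)]$ if $q_t=0$. Then $U_t$ is uniform on $[0,1]$. The tool used for type $t$, if any, almost surely has the highest rank. Define the nondecreasing function
$$Q_t(u)=\max\{q\in[0,\tfrac12]:u^nR_t(q)\ge C_t(q)\}.$$
We have $Q_t(u)\le q$ exactly when $u^n<\varphi_t(s)$ for all $s\in(q,\frac12]$. Hence $Q_t(U_t)$ has distribution function $F_t^0$.

If $q_t>0$, Steps 1 and 2 give $U_t^nR_t(q_t)\ge U_t^nR_t(w_t)\ge C_t(q_t)$. Therefore, almost surely,
$$w_t\le q_t\le Q_t(U_t),\qquad\text{and}\qquad q_t<Q_t(U_t)\ \text{ if }\ \Pi_t>0.\tag{A3}$$
The strict inequality uses continuity and $q_t<\frac12$.

In particular, $F_t\ge F_t^0$. Also $\Pr(q_t=0)\ge F_t^0(0)>0$, because $\varphi_t\ge C_t(h)/R_t(\frac12)>0$. Let $M_t$ be the highest of the $N$ independent ranks. By (A3), delivered accuracy is at most $Q_t(M_t)$, and AI use is at most $G_t(Q_t(M_t)-h)$.

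*Step 4: Zero profit.* Suppose $\pi^*=0$. By Step 1 and (A2), every optimal design has $\Pi_t=V_t(w_t)=0$. Thus $C_t(q_t)=C_t(w_t)$, so $w_t=q_t$ and no liability is incurred. Moreover, $V_t\le0$ gives $F_t(q)^n\le F_t(s)^n\le\varphi_t(s)$ for all $0\le q<s\le\frac12$. Hence $F_t\le F_t^0$, and Step 3 gives $F_t=F_t^0$. Delivered accuracy and AI use are then distributed exactly as the upper bounds in Step 3.

*Step 5: The benchmark.* If $L\equiv0$, a design earns $V_x(q_x)+V_y(q_y)$, so an optimal design maximizes each term. Since $q_t=0$ has positive probability, each maximum is zero. Thus $\pi^*=0$, and Step 4 proves Lemma 2(b). Step 3 now proves Proposition 1(a), and Step 4 shows that every zero-profit equilibrium is neutral.

*Step 6: Positive profit.* Suppose $\pi^*>0$, and fix a type $t$. With positive probability, a tool does not serve the other type, and then $\Pi_t=\pi^*>0$. By (A3), such a tool has $h<w_t\le q_t<Q_t(U_t)$. It has the highest rank with positive probability. Both bounds in Step 3 are strict on that event, so the equilibrium is harmful. *Q.E.D.*

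**Proof of Proposition 2.** (a) We show that a neutral equilibrium implies (2) and that a harmful equilibrium implies its failure.

In a neutral equilibrium, $q_t$ has distribution function $F_t^0$ and $w_y=q_y<\frac12$. Hence $q_y>0$ implies $q_x\le q_y+\delta$. Thus $\Pr(0<q_y\le q)\le\Pr(q_x\le q+\delta)$, which is (2).

Now suppose $\pi^*>0$, and let $S=\{w:V_y(w)=\pi^*\}$. This set is nonempty by Step 6 and (A2). It is a compact subset of $(h,\frac12)$, because $V_y$ is continuous and is nonpositive outside that interval. Let $s_0=\min S$ and $s_1=\max S$.

A design $(q,s_1)$ with $q\le s_1+\delta$ carries no liability and earns $V_x(q)+\pi^*$, so $V_x(q)\le0$. Every optimal design with $q_x\le s_1+\delta$ therefore has $\Pi_y\ge\pi^*$, and hence $w_y\in S$ by (A2). It follows that
$$0<F_x^0(s_1+\delta)\le F_x(s_1+\delta)\le F_y(s_1)-F_y(s_0).\tag{A4}$$
In particular, $s_0<s_1$.

For $w\in S$ and $s>w$, the bound $V_y(s)\le\pi^*$ gives
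$$\varphi_y(s)\ge F_y(s)^n-\frac{\pi^*}{R_y(s)}\ge F_y(w)^n-\frac{\pi^*}{R_y(w)}=\varphi_y(w).$$
Thus $\varphi_y(s_0)\le\varphi_y(s_1)<1$ and $F_y^0(s_1)\ge\varphi_y(s_1)^{1/n}$. By (1), we also have $F_y^0(0)\le\varphi_y(s_0)^{1/n}$.

Put $k=\pi^*/R_y(s_1)$, which is less than $\pi^*/R_y(s_0)$. Using the concavity of the $n$th root in the second line,
$$\begin{aligned}
F_y(s_1)-F_y(s_0)&<(\varphi_y(s_1)+k)^{1/n}-(\varphi_y(s_0)+k)^{1/n}\\
&\le\varphi_y(s_1)^{1/n}-\varphi_y(s_0)^{1/n}\\
&\le F_y^0(s_1)-F_y^0(0).
\end{aligned}$$
Together with (A4), this shows that (2) fails at $q=s_1$.

(b) In the baseline, $\varphi_y(q)=\kappa_yq^2/[2\beta f(q-h)]$ and $\varphi_x=\sigma\varphi_y$. The function $\varphi_y$ has its minimum $m$ at $2h$. It increases thereafter and reaches 1 at $\bar q<2\beta f/\kappa_y<\frac12$. Thus $F_y^0(0)=m^{1/n}$, $F_y^0(\bar q)=1$, and $F_x^0=\sigma^{1/n}F_y^0$ on $[0,\bar q]$.

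With $\delta=0$, condition (2) on this interval reads $(1-\sigma^{1/n})F_y^0(q)\le m^{1/n}$, which is most demanding at $\bar q$. Beyond $\bar q$, the left side of (2) is constant and the right side is nondecreasing. Hence (2) fails exactly when (3) holds. *Q.E.D.*

**Proof of Corollary 1.** Fix a type. Let $q$ and $w$ belong to the highest-ranked tool, and write $Q=Q_t(M_t)$. The benchmark corresponds to $q=w=Q$. In a harmful equilibrium, $w\le q\le Q$ almost surely, and $h<w\le q<Q$ with positive probability.

The physician's gain from AI per patient is $b\int(w-h-z)^+dG_t(z)$. It is zero for $w\le h$ and strictly increasing thereafter, which proves the first claim.

Put $\omega=\theta r/b$ and $d=(w-h)^+$. The average patient's gain from AI is
$$W=b\int_0^d(q-h-\omega-z)\,dG_t(z).$$
If $r=0$, then $W\le b\int(Q-h-z)^+dG_t(z)$, which is the benchmark value. The inequality is strict when $h<w\le q<Q$.

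In the baseline, $W=bd(2q-d-2h-2\omega)$. If $Q=0$, both gains are zero. Otherwise, $Q\ge2h$ and $M_t^nR_t(Q)=C_t(Q)$. With $D=Q-h$, the benchmark gain is $bD(Q-h-2\omega)$. It is nonnegative because $c\ge3\theta r$ means $h\ge2\omega$, and this settles the case $d=0$.

If $d>0$, then $M_t^nR_t(w)\ge C_t(q)$ gives $q\le Q\sqrt{d/D}\le Q(1+d/D)/2$. Since $d\le D<Q$,
$$2q-d\le Q+d(Q/D-1)\le Q+h.$$
Therefore $W\le bd(Q-h-2\omega)\le bD(Q-h-2\omega)$. The last inequality is strict when $w<Q$, except on the null event $Q=2h$. *Q.E.D.*

**Proof of Proposition 3.** (a) Let $\mu$ and $\mu'$ be equilibria, and let $\Delta_t$ be the difference between their distribution functions of $w_t$. A design's payoff against $\mu$ exceeds its payoff against $\mu'$ by $\sum_t\Delta_t(w_t)R_t(w_t)$. Each strategy is a best reply to itself. Adding the two resulting inequalities and integrating by parts gives
$$0\le\sum_t\int_h^{1/2}R_t\Delta_t\,d\Delta_t=-\frac12\sum_t\int_h^{1/2}\Delta_t^2\,dR_t .$$
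Here $\Delta_t$ is continuous by Step 2, and the boundary terms vanish because $R_t(h)=\Delta_t(\frac12)=0$. Since $R_t$ is strictly increasing, $\Delta_t=0$ on $[h,\frac12]$. By Step 1, all remaining mass is at zero. The distributions thus coincide, and so do the maximal payoffs.

(b) Write $R(q)=2f(q-h)^+$ for all $q\ge0$, so that $R_x=R$ and $R_y=\beta R$. The left side of (4) is zero for $p\le m$ and strictly increasing thereafter. The right side is strictly decreasing and vanishes at $p=1-\sigma$, because the minimum of $\varphi_x$ over $q\ge\bar q$ is $\sigma$. Both sides are continuous. Hence (4) has a unique solution $p\in(m,1-\sigma)$, with common value $v>0$.

*Breakpoints.* The two maxima in (4) are attained at
$$a_0=p\beta f/\kappa_y\qquad\text{and}\qquad a_3=\max\{\bar q,(1-p)f/\kappa_x\},$$
and $2h<a_0<\bar q\le a_3$. For $q>h$, define
$$X=\frac{v+\kappa_xq^2}{R},\qquad Y=\frac{v+\kappa_yq^2}{\beta R},\qquad E=\frac{\varphi_x+\beta(Y-p)}{1+\beta}.$$
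The functions $X$, $Y$, and $\varphi_x$ are strictly convex. By (4), $Y$ has its minimum $p$ at $a_0$, and the minimum of $X$ over $q\ge\bar q$ is $X(a_3)=1-p$. Thus $Y$, $\varphi_x$, and $E$ are strictly increasing for $q\ge a_0$, and $X$ is strictly increasing for $q\ge a_3$.

For $q>h$, the function
$$H=\beta R\,(Y-p-\varphi_x)=v+(\kappa_y-\beta\kappa_x)q^2-p\beta R$$
is a convex quadratic with $H(a_0)<0$. Also $H(a_3)>0$, since $Y(a_3)>\varphi_y(a_3)\ge1$ and $\varphi_x(a_3)<1-p$. Let $a_1$ be its root in $(a_0,a_3)$. Then $H$ is negative on $[a_0,a_1)$ and increasing beyond $a_1$, and
$$E(a_1)=Y(a_1)-p=\varphi_x(a_1)<1-p.$$

Direct substitution gives
$$(1+\beta)R\,[E-(1-p)]=v-[(1-p)R-\kappa_xq^2]-[\beta R-\kappa_yq^2].\tag{A5}$$
At $\bar q$, the last bracket is zero. Hence $E(\bar q)\ge1-p$, with equality if $a_3=\bar q$. It follows that $E(a_2)=1-p$ for some $a_2\in(a_1,\bar q]$, and that $a_2=a_3$ if $a_3=\bar q$. Finally, define $a_4>a_3$ by $X(a_4)=1$. Then $a_4<2f/\kappa_x<\frac12$.

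*Strategy.* Draw $u$ uniformly from $[0,1]$, and take inverses on the increasing branches.

- If $u<\varphi_x(a_1)$, set $q_y=Y^{-1}(p+u)$. Set $q_x=0$ if $u<\sigma m$, and $q_x=\varphi_x^{-1}(u)$ otherwise. Here $q_x<q_y$, because $H(q_y)<0$ means $u<\varphi_x(q_y)$.
- If $\varphi_x(a_1)\le u\le1-p$, set $q_x=q_y=E^{-1}(u)$.
- If $u>1-p$, set $q_x=X^{-1}(u)$ and $q_y=0$.

All these designs have $w_t=q_t$. Their distribution functions are
$$F_x=\begin{cases}\sigma m&\text{on }[0,2h]\\ \varphi_x&\text{on }[2h,a_1]\\ E&\text{on }[a_1,a_2]\\ 1-p&\text{on }[a_2,a_3]\\ X&\text{on }[a_3,a_4],\end{cases}\qquad
F_y=\begin{cases}p&\text{on }[0,a_0]\\ Y&\text{on }[a_0,a_1]\\ p+E&\text{on }[a_1,a_2],\end{cases}$$
and each equals 1 thereafter.

*Verification.* Against this strategy, $V_x\le0$ on $[0,a_1]$, with equality at $0$ and on $[2h,a_1]$. On $[a_1,a_2]$, $V_x=H/(1+\beta)$ is increasing. On $[a_2,a_3]$, $V_x=(1-p)R-\kappa_xq^2$ is also increasing, because this interval either is a point or ends at the vertex of the parabola. Finally, $V_x=v$ on $[a_3,a_4]$, and $V_x<v$ beyond $a_4$. Thus $V_x\le v$ everywhere, and its positive part $V_x^+$ is nondecreasing on $[0,a_3]$.

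Next, $V_y\le v$ on $[0,a_1]$, with equality on $[a_0,a_1]$. On $[a_1,a_2]$, the definition of $E$ gives $V_x+V_y=v$. On $[a_2,a_3]$, (A5) gives $V_x+V_y\le v$. For $q\ge a_3$, we have $V_y(q)\le0$.

Every design used by the strategy therefore earns $v$. Three cases cover all deviations.

- If $q_x\le q_y\le a_3$, the payoff is at most $V_x^+(q_y)+V_y(q_y)\le v$.
- If $q_x\le q_y$ and $q_y>a_3$, the payoff is at most $V_x(q_x)\le v$.
- If $q_x>q_y$, then $\Pi_y\le0$. Indeed, either $q_y>\bar q$ and the cost cannot be recovered, or $q_y\le\bar q$ and the bound on $\ell$ gives $w_y\le h$. The payoff is again at most $v$.

The strategy is thus an equilibrium with $\pi^*=v$. By part (a), every equilibrium has this profit and has $F_y(0)=p$. In the benchmark, $F_y^0(0)=m$. *Q.E.D.*

**Proof of Proposition 4.** Under the mandate, the same firm wins both types. The game is a single contest with revenue $R_x+R_y$ and cost $C_x+C_y$, which satisfy the same assumptions as each $R_t$ and $C_t$. Without liability, the two contests in Lemma 2 are independent, so that lemma also applies to a single contest.

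Profit is therefore zero, and the common accuracy has the distribution function $F^E$ obtained from (1) with
$$\varphi^E=(C_x+C_y)/(R_x+R_y).$$
This ratio is a weighted average of $\varphi_x$ and $\varphi_y$, so $F_x^0\le F^E\le F_y^0$. Taking the maximum of $N$ draws and applying Proposition 1(a) gives the dominance claims. In the baseline, $F^E<F_y^0$ on $[0,2h]$, so both comparisons of expectations are strict. *Q.E.D.*

**Proof of Proposition 5.** Existence was proved without Assumption 1. The function $A$ in (A1) increases strictly from $1/N$ to 1 and satisfies $A(u)\ge u^n$. Set $u_t^*=1$ if $\varphi_t(\frac12)\ge1$. Otherwise, define $u_t^*$ by $A(u_t^*)=\varphi_t(\frac12)$. The new assumption gives $u_t^*>0$.

Redefine $Q_t(u)=\frac12$ for $u>u_t^*$. For $q<\frac12$, the new $F_t^0(q)$ is then the minimum of (1) and $u_t^*$, so $F_t^0(0)$ remains positive. In an equilibrium, let $\bar u_t=\Pr(q_t<\frac12)$. Since $w_t=\frac12$ exactly when $q_t=\frac12$, we have $P_t(\frac12)=A(\bar u_t)$. The six steps in the proof of Proposition 1 change as follows.

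1. Step 1 is unchanged, except that $q_t=\frac12$ is allowed.
2. Step 2 excludes atoms in $(h,\frac12)$ when only the coordinates below $\frac12$ are raised, as in the proof of Lemma 2(a).
3. Give tools with $q_t=\frac12$ a uniform rank in $[\bar u_t,1]$. If $\bar u_t<1$, then $\Pi_t\ge0$ gives $A(\bar u_t)\ge\varphi_t(\frac12)$. Hence $\bar u_t\ge u_t^*$ in all cases. The weak inequalities in (A3) follow, and the strict one still holds when $q_t<\frac12$.
4. If $\pi^*=0$, then $V_t(\frac12)\le0$ gives $\bar u_t\le u_t^*$ and $\bar u_t^{\,n}\le\varphi_t(\frac12)$. Together with $F_t(s)^n\le\varphi_t(s)$ for $s<\frac12$, this yields $F_t\le F_t^0$. The rest of Step 4 is unchanged.
5. Step 5 is unchanged.
6. If $\pi^*>0$, then $\Pi_t>0$ with positive probability. If this occurs with positive probability at $q_t<\frac12$, the earlier argument applies. Otherwise, $A(\bar u_t)>\varphi_t(\frac12)$, so $\bar u_t>u_t^*$. Tools with rank in $(u_t^*,\bar u_t)$ then have $w_t\le q_t<\frac12=Q_t(U_t)$. Both bounds in Step 3 are again strict with positive probability. *Q.E.D.*
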